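# Near-Optimality and Stability of Greedy Charging Rules in Stochastic Distribution Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aveklouris, Vlasiou and Zwart showed that, under a support condition, the fluid model of an electric vehicle charging network has a unique invariant point, given by an AC optimal power flow problem (ACOPF). We extend this characterization to the exact AC equations and to control rules that react to remaining parking times and remaining demands. Uniqueness holds for almost all admission rates, with no support condition. We then show that the ACOPF also governs the stochastic network. On a voltage-constrained tree with $L$ leaves and $q$ parked vehicles on average, the rule attains the optimal value up to $O(\sqrt{Lq})$, even with one charger per node, and no clairvoyant schedule exceeds that value. When the stations grow, the total regret per unit time stays bounded for almost all admission rates. Finally, we prove convergence of the fluid model without monotonicity of the allocation. The conjectured convergence with finite parking lots holds for nonlattice parking times and bounded batteries, and fails in general.

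## I. Introduction

Electric vehicles (EVs) on a common feeder compete for power, because each of them lowers the voltage seen by the others. Building on [2], Aveklouris, Vlasiou and Zwart [1] modelled this competition as a resource-sharing network in which the charging rates maximize a sum of utilities at every instant. Their Theorem 1 states that the fluid model has a unique invariant point, which can be computed from one ACOPF. It assumes that voltage angles vanish, that utilities depend only on the current rate, and that $\inf(D/B)\le 1/c^{\max}$. Here $B$ is the charging requirement, $D$ the parking time and $c^{\max}$ the rate limit.

Several questions remain. Rules that use the remaining time or the remaining demand are excluded. The accuracy of the approximation is assessed numerically, and the objective of the ACOPF is interpreted heuristically. Convergence to the invariant point is shown for monotone allocations with unlimited parking, and is conjectured for finite lots. This paper addresses these questions.

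- Theorem 1 characterizes the invariant points for a class of state-dependent rules, including weighted earliest deadline first (EDF) and least laxity first (LLF).
- Theorem 2 gives an explicit bound on the gap between the stochastic network and the ACOPF. It needs no scaling and allows stations of any size.
- Theorem 3 gives bounded regret against clairvoyant schedules as the stations grow.
- Theorem 4 gives convergence of the fluid model with finite lots and without monotonicity.

The closest earlier work is as follows. The sequel [3] obtains a measure-valued fluid model as an accumulation point of scaled stochastic networks. The reduction of a fixed-point equation to a concave program is due to Borst, Egorova and Zwart [4]. Remerova, Reed and Zwart [5] extend it to polyhedral networks with rate limits and impatience. They prove fluid stability for monotone networks, and a limit theorem for stationary distributions without a rate. For one link with logarithmic utilities, they show that the fixed point is unique away from critical load and can be nonunique at critical load. In all these papers, utilities depend on the rate alone.

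For a single station, Zeballos, Ferragut and Paganini [6] compute fluid equilibria of EDF, LLF and related rules. Goldsztajn, Paganini and Ferragut [7] prove a fluid limit and global attraction for preemptive last-come-first-served. The preprint [8] constructs asymptotically optimal charging policies for weighted logarithmic welfare at departure. We are not aware of earlier error or regret bounds for the network of [1].

Our main tool compares each EV with copies of itself that face constant prices. It adapts Kruzhkov's entropy method for conservation laws [9], and we combine it with the network constraint in the manner of passivity arguments [10]. Generic quadratic growth is a known phenomenon in convex optimization [11], and growth of the dual function is used to bound regret in online linear programming [12]. Our lemma on load flows follows the ideas of [13].

Section II describes the model and Section III states the results. Section IV treats explicit cases and counterexamples. The proofs are in the appendices.

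## II. Model description

### A. Network and infrastructure

The grid is a tree with feeder $0$ and nodes $1,\dots,I$. Let $\mathcal I(i)$ be the node set of the subtree rooted at $i$, and let $i^-$ be the parent of $i$. The line into $i$ has resistance $R_i>0$ and reactance $X_i\ge0$. Node $i$ has $1\le K_i<\infty$ parking spaces and a power limit $M_i\in(0,\infty]$. EVs draw active power only. We write $\|\cdot\|$ for the maximum norm.

### B. Stochastic model for EVs

EVs arrive at the nodes in independent Poisson streams with rates $\lambda_i>0$. An EV that finds its lot full is lost. Each EV has an independent mark $\theta=(i,j,B,D)$, consisting of its node, its type $j\in\{1,\dots,J\}$, its requirement $B>0$ and its parking time $D>0$. We write $\mathbb P_i$ and $\mathbb E_i$ for the law of the marks at node $i$. This law is arbitrary subject to $\rho_i:=\lambda_i\mathbb E_iD<\infty$. The rate limit $c_\theta\in(0,c]$ depends on the type.

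An admitted EV stays for exactly $D$ time units. Its state is its age $s$ and the energy $x$ received so far, and it stops charging when $x=B$. Let $\Lambda_i(t)$ be the load at node $i$, and let $Z_{ij}(t)$ be the number of uncharged type-$j$ EVs there. The initial state is arbitrary.

### C. Charging control rule

At each time, the rates $p_v\in[0,c_{\theta_v}]$ of the uncharged EVs solve

$$\max\ \sum_v u_{\theta_v}(p_v,s_v,x_v)\quad\text{subject to}\quad \boldsymbol\Lambda\in\mathcal C,\tag{1}$$

where $\mathcal C$ is the set of feasible loads defined below. The marginal utility $m_\theta=\partial u_\theta/\partial p$ is defined for $0<p\le c_\theta$ and $s,x\ge0$. We assume the following.

**(A1)** $m_\theta$ is positive and continuous in $(B,D,p,s,x)$, and $\sup_{\theta,s,x}m_\theta(p,s,x)<\infty$ for each $p>0$.

**(A2)** $m_\theta$ is nonincreasing in $p$ and in $x$.

**(A3)** Each $m_\theta$ is strictly decreasing in $p$, or strictly decreasing in $x$, or a strictly monotone function of $s$ alone.

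Assumption (A2) says that receiving energy never raises the priority of an EV, and (A3) excludes persistent ties. The rules of [1] have $m_\theta=u_{ij}'(p)$, strictly decreasing with $u'_{ij}(0+)=\infty$. We call them *static*. For a continuous, strictly decreasing $\varphi:\mathbb R\to(0,w]$, the class also contains

$$m_\theta=\varphi(D-s)\quad\text{(EDF)},\qquad m_\theta=\varphi\big(D-s-(B-x)/c_\theta\big)\quad\text{(LLF)}.$$

Within a station these are the usual priority rules. Between stations, $\varphi$ weighs urgency against voltage drop.

### D. Load flow models

Let $W_i$ be the squared voltage magnitude at node $i$, and $\ell_i$ the squared current into it. Put

$$\begin{gathered}P_i=\sum_{l\in\mathcal I(i)}\Lambda_l+\sum_{l\in\mathcal I(i)\setminus\{i\}}R_l\ell_l,\qquad Q_i=\sum_{l\in\mathcal I(i)\setminus\{i\}}X_l\ell_l,\\ W_i=W_{i^-}-2(R_iP_i+X_iQ_i)-(R_i^2+X_i^2)\ell_i,\end{gathered}\tag{2}$$

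$$\ell_iW_i=f_i(P_i,Q_i).\tag{3}$$

We allow three choices of $f_i$:

- $f_i=P_i^2+Q_i^2$ gives the exact AC equations of a tree [15], [16].
- $f_i=(R_iP_i+X_iQ_i)^2/(R_i^2+X_i^2)$ gives the zero-angle model of [1].
- $f_i=0$ gives the linearized Distflow model.

Fix limits $0<\underline\upsilon_i<W_0\le\overline\upsilon_i$. Then $\mathcal C$ is the set of loads with $0\le\Lambda_i\le M_i$ for which (2)–(3) have a solution with $\underline\upsilon_i\le W_i\le\overline\upsilon_i$.

**Lemma 1.** *The set $\mathcal C$ is compact and convex, and it is unchanged if (3) is relaxed to $\ell_iW_i\ge f_i(P_i,Q_i)$. For some $\delta>0$ it contains every $\boldsymbol\Lambda\ge0$ with $\sum_i\Lambda_i\le\delta$. If $\boldsymbol\Lambda\in\mathcal C$, $0\le\boldsymbol\Lambda'\le\boldsymbol M$, and no subtree has more total load under $\boldsymbol\Lambda'$ than under $\boldsymbol\Lambda$, then $\boldsymbol\Lambda'\in\mathcal C$.*

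### E. Prices

A *best response* to a price $k\ge0$ is a maximizer of $u_\theta(p,s,x)-kp$ over $[0,c_\theta]$. Let $\bar p(k)$ be the supremum of the best responses to $k$ over all $\theta,s,x$. By (A1) and (A2), $\bar p$ is nonincreasing and tends to $0$.

For $\boldsymbol h\in\mathbb R_+^I$ let $\sigma(\boldsymbol h)=\max_{\boldsymbol\Lambda\in\mathcal C}\boldsymbol h\cdot\boldsymbol\Lambda$. By Lemma 1 we may replace $\mathcal C$ in (1) by $\mathcal C-\mathbb R^I_+$, and Slater's condition holds. Hence the rates solve (1) if and only if there is a price vector $\boldsymbol h\ge0$ such that every rate at node $i$ is a best response to $h_i$ and

$$\boldsymbol\Lambda\in\mathcal C,\qquad \boldsymbol h\cdot\boldsymbol\Lambda=\sigma(\boldsymbol h).\tag{4}$$

Suppose at most $N$ EVs are parked, and choose $k_0$ with $N\bar p(k_0)\le\delta/2$. Then $\delta\|\boldsymbol h\|\le\boldsymbol h\cdot\boldsymbol\Lambda\le Nck_0+\delta\|\boldsymbol h\|/2$, so

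$$\|\boldsymbol h\|\le 2Nck_0/\delta.\tag{5}$$

We write $\bar k$ for any constant that bounds all prices.

The solution set of (1) is nonempty, compact and convex, and by (4)–(5) it has a closed graph. So between arrivals, completions and departures, the charging dynamics have a solution [17, Ch. 2]. Our results hold for every solution. Taking the multiplier of least norm gives a measurable price path $\boldsymbol h(t)$.

A *curve* is a nondecreasing Lipschitz function $x:[0,\infty)\to[0,B]$ with $x(0)=0$ that is constant after age $D$. It *responds* to a price path $k(\cdot)$ if $\dot x(s)$ is a best response to $k(s)$ at $(s,x(s))$ for almost every $s<D$ with $x(s)<B$.

**Lemma 2.** *Exactly one curve $x^k_\theta$ responds to the constant price $k$. It is continuous in $(k,B,D)$ and nonincreasing in $k$.*

Write $e_\theta(k)=x_\theta^k(D)$ for the energy delivered at price $k$. In particular, $e_\theta(0)=\min\{B,c_\theta D\}$.

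## III. Fluid approximation

In the fluid model, the $K_i$ may be any positive real numbers.

**Definition 1 (Fluid model).** A fluid model solution consists of measurable admission rates $\gamma_i(t)\in[0,\lambda_i]$, measurable prices $\boldsymbol h(t)\ge0$, and jointly measurable curves $x_{a,\theta}$ responding to $h_i(a+\cdot)$. Its occupancies and loads are

$$q_i(t)=q_i^0(t)+\int_0^t\gamma_i(a)\mathbb P_i(D>t-a)\,da,\qquad \Lambda_i(t)=\Lambda_i^0(t)+\int_0^t\gamma_i(a)\mathbb E_i\dot x_{a,\theta}(t-a)\,da.$$

Here $q_i^0(t)\downarrow0$ is the remaining initial mass, and $0\le\Lambda_i^0(t)\le q_i^0(t)\bar p(h_i(t))$ is its load. We require $q_i(t)\le K_i$. For almost every $t$ we require (4), and $\gamma_i(t)=\lambda_i$ if $q_i(t)<K_i$.

For static rules this is Definition 1 of [1], except that a full lot may admit EVs as spaces are vacated. This reading is needed for a lot to remain full and to admit at the rate used in [1],

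$$\bar\gamma_i=\min\{\lambda_i,K_i/\mathbb E_iD\}.$$

Unlimited parking is covered by taking $K_i>q_i^0(0)+\rho_i$.

Now fix any admission rates $\boldsymbol\gamma\in(0,\infty)^I$ and define

$$g_i(k)=\gamma_i\mathbb E_ie_\theta(k),\qquad G_i(\Lambda)=-\int_0^\infty(g_i(k)-\Lambda)^+dk,\qquad \Phi(\boldsymbol h)=\sigma(\boldsymbol h)-\sum_i\int_0^{h_i}g_i(k)\,dk.$$

Each $g_i$ is continuous, nonincreasing and tends to $0$. Each $G_i$ is concave, and its derivative is the generalized inverse of $g_i$.

**Definition 2 (Invariant point).** An invariant point is a family of curves $x^*_\theta=x_\theta^{h_i}$, where $\boldsymbol h\ge0$ and the loads $\Lambda_i=g_i(h_i)$ satisfy (4). Families that agree for almost every mark are identified.

For a static rule, let $p^*_{ij}$ be the best response to $h_i$, and let $z^*_{ij}=\gamma_i\mathbb E_i[\min\{D,B/p^*_{ij}\};\text{ type }j]$. By (4), these vectors $\boldsymbol z^*$ are the solutions of the fixed-point equation of [1].

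**Theorem 1 (Characterization of invariant points).**

*(i) Invariant points exist. Their price vectors are exactly the minimizers of $\Phi$ over $\mathbb R^I_+$, which form a compact convex set.*

*(ii) The convex program*

$$\begin{aligned}\max_{\boldsymbol\Lambda,\boldsymbol\ell}\quad&\sum_iG_i(\Lambda_i)\\ \text{subject to}\quad&(2),\quad \ell_iW_i\ge f_i(P_i,Q_i),\quad\underline\upsilon_i\le W_i\le\overline\upsilon_i,\quad 0\le\Lambda_i\le\min\{M_i,g_i(0)\}\end{aligned}\tag{6}$$

*has value $\min\Phi$ and a unique optimal load vector $\boldsymbol\Lambda^*$, which lies in $\mathcal C$. Every invariant point has loads $\boldsymbol\Lambda^*$. For almost every mark it delivers the energy $e_\theta(k_i)$, where $k_i$ is any solution of $g_i(k_i)=\Lambda_i^*$.*

*(iii) Call $\boldsymbol\gamma$ regular if, for a minimizer $\boldsymbol h^*$ and some $\kappa>0$,*

$$\Phi(\boldsymbol h)-\Phi(\boldsymbol h^*)\ge\kappa\sum_{i:\Lambda_i^*>0}\min\{(h_i-h_i^*)^2,1\}\quad\text{for all }\boldsymbol h\ge0.\tag{7}$$

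*Lebesgue-almost every $\boldsymbol\gamma$ is regular, and for regular $\boldsymbol\gamma$ the invariant point is unique.*

For static rules under the support condition, the delivered energies determine the rates, so (ii) recovers the uniqueness result of [1]. The example in [5] shows that the exceptional set in (iii) can be nonempty.

We turn to the stochastic network. The rule implicitly values the energy $e$ with which an EV leaves by the concave function

$$U_\theta(e)=-\int_0^\infty(e_\theta(k)-e)^+dk.$$

Section IV computes $U_\theta$ for the usual rules. Fix a minimizer $\boldsymbol h^*$ of $\Phi$, put $e^*_\theta=e_\theta(h_i^*)$, and let

$$d_\theta(e)=U_\theta(e_\theta^*)+h_i^*(e-e^*_\theta)-U_\theta(e).$$

On $[0,e_\theta(0)]$ this divergence is nonnegative and vanishes only at $e^*_\theta$; see (12). Let $\mathcal D_T$ be the set of EVs that are admitted after time $0$ and leave by time $T$. Let $e_v$ be the energy that EV $v$ receives. Define

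$$\mathrm{Err}=\limsup_{T\to\infty}\frac1T\sum_{v\in\mathcal D_T}d_{\theta_v}(e_v),\qquad \mathrm{Reg}=\limsup_{T\to\infty}\frac1T\sup_{e'}\sum_{v\in\mathcal D_T}\big[U_{\theta_v}(e_v')-U_{\theta_v}(e_v)\big].$$

The supremum is over all feasible ways of charging the same admitted EVs, with full knowledge of the future. Both quantities are totals over the network.

A *chain* is a single node, or a set of nodes with $M_i=\infty$ that lie on one path from the feeder. Let $L$ be the least number of chains that partition $\{1,\dots,I\}$. Without node limits, $L$ is the number of leaves. A limit $M_i\ge cK_i$ is redundant and may be replaced by $\infty$.

**Theorem 2 (Finite networks).** *Take $\gamma_i=\lambda_i(1-\beta_i)$, where $\beta_i$ is the Erlang loss probability for $K_i$ spaces and offered load $\rho_i$. Let $q=\sum_i\gamma_i\mathbb E_iD$ be the mean number of parked EVs. Then, almost surely,*

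$$\max\{\mathrm{Err},\mathrm{Reg}\}\le\varepsilon:=2\sqrt{Lq}\int_0^{\bar k}\bar p(k)\,dk.\tag{8}$$

*Moreover, under every feasible schedule the limit superior of $T^{-1}\sum_{\mathcal D_T}U_{\theta_v}(e_v)$ is at most the value of (6). Under rule (1), its limit inferior is at least that value minus $\varepsilon$.*

Per vehicle, the bound has order $\sqrt{L/q}$. The reason is that prices increase away from the feeder, so fluctuations average out along a whole branch. For small lots the Erlang rates differ substantially from $\bar\gamma_i$. With $K_i=1$, $\lambda_i=1.2$ and $\mathbb E_iD=1$, as in the case study of [1], they equal $6/11$, whereas $\bar\gamma_i=1$.

Next we let the stations grow. The $n$th system has arrival rates $n\lambda_i$, $\lceil nK_i\rceil$ spaces, limits $nM_i$, and line parameters $R_i/n$ and $X_i/n$. Its feasible set is $n\mathcal C$.

**Theorem 3 (Large stations).** *Define $\boldsymbol h^*$ and $\boldsymbol z^*$ from the unscaled data with $\boldsymbol\gamma=\bar{\boldsymbol\gamma}$. The following bounds hold almost surely in the $n$th system, with a constant $C$ independent of $n$.*

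*(i) $\max\{\mathrm{Err},\mathrm{Reg}\}\le C\sqrt n$.*

*(ii) If $\bar{\boldsymbol\gamma}$ is regular, then $\max\{\mathrm{Err},\mathrm{Reg}\}\le C$.*

*(iii) If $\bar{\boldsymbol\gamma}$ is regular and the rule is static with $u_{ij}''<0$, then*

$$\limsup_{T\to\infty}\frac1T\int_0^T|Z_{ij}(t)-nz^*_{ij}|\,dt\le C\sqrt n.$$

Thus, for almost all admission rates, knowing the future gains only $O(1/n)$ per vehicle.

Our last result concerns the time-dependent fluid model. Call $D$ *nonlattice* if its law is not concentrated on the multiples of a single number.

**Theorem 4 (Convergence).** *Suppose that the invariant point for $\bar{\boldsymbol\gamma}$ is unique, that $\mathbb E_i[D\min\{B,D\}]<\infty$ for all $i$, and that $D$ is nonlattice at each node with $\rho_i>K_i$. Then every fluid model solution satisfies*

$$\lim_{a\to\infty}\sup_s|x_{a,\theta}(s)-x^*_\theta(s)|=0\quad\text{for almost every }\theta.$$

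*For static rules, the mass $z_{ij}(t)$ of uncharged EVs converges to $z_{ij}^*$.*

The moment condition is automatic when batteries have bounded capacity.

## IV. Explicit results

### A. What the usual rules optimize

For $0<e<e_\theta(0)$, the right derivative of $U_\theta$ is the length of $\{k:e_\theta(k)>e\}$. At a constant price $k$, a static rule charges at a constant rate. Under EDF, an EV waits until $\varphi(D-s)\ge k$ and then charges at full rate. Under LLF, it waits until $m_\theta\ge k$ and then charges at full rate, which keeps its laxity constant. This gives the first three rows below. For the last row, an EV charges at full rate until $\varphi_\theta(x)$ falls to $k$.

| Rule | $U_\theta'(e)$ |
|---|---|
| static | $u'_{ij}(e/D)$ |
| EDF | $\varphi(e/c_\theta)$ |
| LLF | $\varphi((e-B)/c_\theta)$ |
| $m_\theta=\varphi_\theta(x)$, strictly decreasing | $\varphi_\theta(e)$ |

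For static rules, $U_\theta(e)=Du_{ij}(e/D)$ up to a constant. Theorems 2 and 3 therefore prove the heuristic interpretation given in [1]. The last row shows how to design a rule. Any strictly concave objective whose derivative satisfies (A1) is nearly maximized by a rule that uses neither the arrival rates nor the distributions.

### B. Explicit constants and sharpness

If $m_\theta\le w$, as for EDF and LLF, then $\bar p(k)=0$ for $k>w$. Hence

$$\varepsilon\le2cw\sqrt{Lq}.$$

For proportional fairness with weights at most $w$, we have $\bar p(k)\le\min\{c,w/k\}$. Also $\delta\|\boldsymbol h\|\le\boldsymbol h\cdot\boldsymbol\Lambda\le wK$, where $K=\sum_iK_i$. Hence

$$\varepsilon\le2w\big(1+\log^+(cK/\delta)\big)\sqrt{Lq}.$$

The bound on Err is sharp up to a constant. Attach $L$ nodes directly to the feeder, with $\mathcal C=[0,n]^L$, $\lambda_i=n$, $K_i=2n$, $B=D=c=1$ and $u=\log p$. We may take $\bar k=2$, so $\varepsilon=2(1+\log2)\sqrt{Lq}$. Here $\boldsymbol h^*=0$ and $d_\theta(e)=-\log e\ge1-e$. If $N$ is the stationary occupancy of one lot, then as $n\to\infty$,

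$$\mathrm{Err}\ge L\,\mathbb E(N-n)^+\sim\sqrt{Lq/(2\pi)}.$$

The example also shows that regularity cannot be omitted from Theorem 3(ii).

### C. Two periodic solutions

*Lattice parking times.* Take one node with $\lambda=2$, $K=c=1$, $D\equiv1$ and $\mathcal C=[0,2]$. Let $B$ be exponential with mean one, and use any static rule. The allocation is monotone and the support condition holds. From the empty state, $\gamma(t)$ equals $2$ on the first half of each unit interval and $0$ on the second half. For $t\ge1$,

$$z(t)=\int_0^1\gamma(t-s)\mathrm e^{-s}ds.$$

This equals $2(1-\mathrm e^{-1/2})$ at half-integers and $2(\mathrm e^{-1/2}-\mathrm e^{-1})$ at integers. So the conjecture of [1] needs a restriction on $D$. A similar periodicity is known for many-server queues with deterministic service [14].

*Priority that increases with the energy received.* Theorem 4 fails without the monotonicity in $x$ required by (A2). For $\omega\in[3\pi/2,2\pi)$ put $\mu=\log(\omega/|\sin\omega|)>0$. The quantity $\mathrm e^\mu\cos\omega-1-\omega^2/\mu$ is negative at $3\pi/2$ and tends to infinity as $\omega\to2\pi$. Choose $\omega$ to be a zero. Then $\eta=\mu+\mathrm i\omega$ satisfies $\mu\mathrm e^\eta=\mu+\omega^2-\mathrm i\mu\omega$, which is equivalent to

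$$1+\mu\int_0^1(1-r)\mathrm e^{\eta r}dr=0.\tag{9}$$

Take one node with $\lambda=1$, $K=2$, $D\equiv1$, $B=c=2\mathrm e^\mu$ and $\mathcal C=[0,M]$, where $M=(\mathrm e^\mu-1)/\mu$. Let $m=3\mathrm e^\mu+\mu\min\{x,c\}-p$. Under a price $3\mathrm e^\mu-y(t)$ with $y(t)\in[1/2,3/2]$, each EV obeys $\dot x=y+\mu x$ and reaches neither its rate limit nor $B$. The load is

$$y(t)+\mu\int_0^1(1-r)\mathrm e^{\mu r}y(t-r)\,dr.$$

For constant $y$ in this range the load is $My$. Since $g$ is nonincreasing, $y\equiv1$ gives the only invariant point. By (9), the choice $y(t)=1+\frac12\cos\omega t$ also gives the constant load $M$, and so defines a fluid model solution. Its delivered energy $\int_0^1\mathrm e^{\mu r}y(t-r)dr$ oscillates forever, because $\mathrm e^\eta\ne1$.

## V. Concluding remarks

One convex program describes the equilibrium of a wide class of charging rules, bounds the performance of every schedule, and approximates the stochastic network with an explicit error. We have assumed constant arrival rates and nodes that only consume power. We have not studied existence or uniqueness of time-dependent fluid solutions for state-dependent rules; Theorems 1–3 do not use them. The lower bound in Section IV-B concerns Err, and the worst-case order of Reg remains open.

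## Appendix A. Auxiliary results

### Proof of Lemma 1

Let $\mathcal F$ be the set of pairs $(\boldsymbol\Lambda,\boldsymbol\ell)\ge0$ such that, for all $i$,

$$\Lambda_i\le M_i,\qquad W_i\ge\underline\upsilon_i,\qquad \ell_i\ge\Gamma_i(\boldsymbol\Lambda,\boldsymbol\ell):=f_i(P_i,Q_i)/W_i.$$

The upper voltage limits are automatic, since $W_i\le W_0$. The quantities $P_i,Q_i,W_i$ are affine in $(\boldsymbol\Lambda,\boldsymbol\ell)$, and $f_i$ is a nonnegative quadratic form. So $\Gamma_i$ and $\mathcal F$ are convex. The lower voltage limits and $R_i>0$ make $\mathcal F$ compact.

Lowering $\boldsymbol\ell$ or the subtree sums of $\boldsymbol\Lambda$ cannot decrease any $W_i$ or increase any $\Gamma_i$. Take $(\boldsymbol\Lambda,\boldsymbol\ell)\in\mathcal F$, and take $\boldsymbol\Lambda'$ as in the lemma. The iterates of $\Gamma(\boldsymbol\Lambda',\cdot)$ started at $\boldsymbol\ell$ decrease to a fixed point that respects the voltage limits. Hence $\boldsymbol\Lambda'\in\mathcal C$. The case $\boldsymbol\Lambda'=\boldsymbol\Lambda$ shows that $\mathcal C$ is the projection of $\mathcal F$.

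Finally, if all $\Lambda_i$ and $\ell_i$ equal a small number $\delta$, then $\Gamma_i=O(\delta^2)$ and the pair lies in $\mathcal F$. ∎

### Proof of Lemma 2

A rate $p$ is a best response to $k$ if and only if $m_\theta(r,s,x)\ge k$ for $r<p$ and $m_\theta(r,s,x)\le k$ for $r>p$. So the best responses form a nonempty compact interval, with a closed graph in $(k,B,D,s,x)$. A bounded differential inclusion of this kind has solutions, and locally uniform limits of solutions with converging parameters are solutions [17, Sections 1.4 and 2.1]. Stopping a solution at level $B$ or age $D$ gives a responding curve.

Let $p$ and $p'$ be best responses to $k$ at $(s,x)$ and to $k'$ at $(s,x')$, where $x\ge x'$ and $k\ge k'$. If $p>p'$, then for every $r\in(p',p)$,

$$k\le m_\theta(r,s,x)\le m_\theta(r,s,x')\le k'.$$

This is impossible if $k>k'$. Thus, for two copies of an EV at the same age,

$$x\ge x'\ \text{ and }\ k>k'\quad\Longrightarrow\quad p\le p'.\tag{10}$$

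The implication also holds when $x=B$, since then $p=0$. If $k=k'$ and $x>x'$, then (A3) allows $p>p'$ for at most one age.

Hence $(x-x')^+$ is nonincreasing along any two solutions with constant prices $k\ge k'$. This proves uniqueness and monotonicity, for stopped and unstopped solutions alike. Continuity follows from uniqueness and the Arzelà–Ascoli theorem. ∎

Derivatives of curves are taken to be upper right derivatives, which are jointly measurable. If $x$ responds to a path $h(\cdot)$, then (10) gives

$$(x^k_\theta-x)^+(s)\le c\,|\{r\le s:h(r)\ge k\}|,\qquad (x-x^k_\theta)^+(s)\le c\,|\{r\le s:h(r)\le k\}|,\tag{11}$$

where $|\cdot|$ is Lebesgue measure.

### A comparison inequality for one EV

For an EV at node $i$, define

$$V_\theta(s,x)=\int_{h_i^*}^\infty(x^k_\theta(s)-x)^+dk+\int_0^{h_i^*}(x-x_\theta^k(s))^+dk\ \ge0.$$

Note that $V_\theta(0,0)=0$. Using $y^+=y+(-y)^+$ in the second integral, and then $V_\theta(D,e_\theta^*)=0$, we obtain

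$$V_\theta(D,e)=h_i^*e-\int_0^{h_i^*}e_\theta(k)\,dk-U_\theta(e)=d_\theta(e).\tag{12}$$

**Lemma 3.** *If $x$ responds to a bounded measurable price path $h(\cdot)$, then for $s_1\le s_2$,*

$$V_\theta(s_2,x(s_2))-V_\theta(s_1,x(s_1))\le\int_{s_1}^{s_2}\int_{h_i^*}^{h(s)}\big(\dot x^k_\theta(s)-\dot x(s)\big)\,dk\,ds.$$

*Proof.* All terms are finite, because (11) gives $x_\theta^k\le x$ for $k>\sup h$. For all but countably many $k$, the set $\{s:h(s)=k\}$ is null. Fix such a $k$ and put $y=x_\theta^k-x$.

By (10), $\dot y\le0$ almost everywhere on $\{y>0,\ h<k\}$, and $\dot y\ge0$ almost everywhere on $\{y\le0,\ h>k\}$. Therefore

$$\frac{d}{ds}y^+=\mathbb 1_{\{y>0\}}\dot y\le\mathbb 1_{\{h>k\}}\dot y,\qquad \frac{d}{ds}(-y)^+=\frac d{ds}y^+-\dot y\le-\mathbb 1_{\{h<k\}}\dot y.$$

Integrate both inequalities over $[s_1,s_2]$. Then integrate the first over $k>h_i^*$ and the second over $0<k<h_i^*$, and add. ∎

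### The parking process

The marks and ages of the parked EVs do not depend on the charging rule. They form a process that regenerates when all lots are empty. Its cycles have finite mean, by comparison with an $M/G/\infty$ queue. So time averages of bounded measurable functions converge almost surely to their stationary expectations.

In stationarity the nodes are independent. By Sevast'yanov's theorem [18], the occupancy $N_i$ is Poisson with parameter $\rho_i$, conditioned on $N_i\le K_i$. Given $N_i$, the ages are independent with density $\mathbb P_i(D>s)/\mathbb E_iD$. The past depends on the mark of a parked EV only through the event that $D$ exceeds its age. Hence, given $N_i$, the pairs $(\theta,s)$ are independent with law

$$\mathbb 1_{\{0\le s<D\}}\,ds\,\mathbb P_i(d\theta)/\mathbb E_iD.\tag{13}$$

**Lemma 4.** *Let $N$ be Poisson with parameter $\rho$, conditioned on $N\le K$, and let $b=\min\{\rho,K\}$. Then $\operatorname{Var}N\le\mathbb EN$, $\mathbb E(N-b)^2\le b$, and $\mathbb E(N-b)^4\le C(1+b)^2$ for an absolute constant $C$.*

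*Proof.* For every function $f$, we have $\mathbb E[Nf(N-1)]=\rho\,\mathbb E[f(N);N<K]$. In particular, $\mathbb EN=\rho\,\mathbb P(N<K)\le b$. Since $N$ and $\mathbb 1_{\{N<K\}}$ are negatively correlated, $\mathbb E[N(N-1)]\le(\mathbb EN)^2$. This is the first claim.

Put $A=N-b$ and let $r$ be odd. The identity gives $\mathbb E[N(A-1)^r]\le\rho\,\mathbb EA^r\le b\,\mathbb EA^r$, because either $\rho=b$ or $A\le0$. Hence

$$\mathbb EA^{r+1}\le\mathbb E\big[N\big(A^r-(A-1)^r\big)\big].$$

For $r=1$ this gives the second claim. For $r=3$ it gives $\mathbb EA^4\le\mathbb E[(b+A)(3A^2-3A+1)]$. The third claim follows from the second and from $3|A|^3\le(A^4+9A^2)/2$. ∎

## Appendix B. Proofs of the theorems

### Proof of Theorem 1

*Parts (i) and (ii).* By Lemma 1, the feasible loads of (6) are the vectors $\boldsymbol\Lambda\in\mathcal C$ with $\Lambda_i\le g_i(0)$. For such $\boldsymbol\Lambda$ and any $\boldsymbol h\ge0$,

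$$\Phi(\boldsymbol h)-\sum_iG_i(\Lambda_i)=\sigma(\boldsymbol h)-\boldsymbol h\cdot\boldsymbol\Lambda+\sum_i\Big[\int_{h_i}^\infty(g_i-\Lambda_i)^+dk+\int_0^{h_i}(\Lambda_i-g_i)^+dk\Big].$$

This gap is nonnegative. Since $g_i$ is continuous and nonincreasing, the gap vanishes exactly when (4) holds and $\Lambda_i=g_i(h_i)$ for all $i$. In particular, the price vector of an invariant point minimizes $\Phi$.

The function $\Phi$ is convex and continuous. It is coercive, because $\sigma(\boldsymbol h)\ge\delta\|\boldsymbol h\|$ and $g_i\to0$. So its minimizers form a nonempty compact convex set. Let $\boldsymbol h^*$ be one of them. The first-order conditions give $\boldsymbol\Lambda'\in\mathcal C$ with $\boldsymbol h^*\cdot\boldsymbol\Lambda'=\sigma(\boldsymbol h^*)$ and $\Lambda_i'\ge g_i(h_i^*)$, with equality when $h_i^*>0$. By Lemma 1, the loads $\Lambda^*_i=g_i(h_i^*)$ then satisfy (4). So $\boldsymbol h^*$ defines an invariant point, and the gap vanishes at $(\boldsymbol h^*,\boldsymbol\Lambda^*)$.

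Consequently, every optimal load vector has zero gap with every minimizer $\boldsymbol h$, and so equals $(g_i(h_i))_i$. This proves that $\boldsymbol\Lambda^*$ is unique and common to all invariant points. If $g_i(k_i)=g_i(h_i)$, then $e_\theta(k_i)$ and $e_\theta(h_i)$ are ordered and have the same mean. They therefore agree almost surely.

*Part (iii).* Put $H_i(y)=\int_0^y\mathbb E_ie_\theta(k)dk$. The function

$$\psi(\boldsymbol\gamma)=\min_{\boldsymbol h\ge0}\Big\{\sigma(\boldsymbol h)-\sum_i\gamma_iH_i(h_i)\Big\}$$

is finite and concave on $(0,\infty)^I$. By Alexandrov's theorem [19, Section 6.4], it has a second-order Taylor expansion at almost every $\boldsymbol\gamma$. Fix such a point and a minimizer $\boldsymbol h^*$. The vector $(-H_i(h_i^*))_i$ is a supergradient of $\psi$, and hence is its gradient. Let $\boldsymbol 1_i$ be the $i$th unit vector. There are $A,\tau_0>0$ such that, for $|\tau|\le\tau_0$ and all $\boldsymbol h\ge0$,

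$$\Phi(\boldsymbol h)-\tau H_i(h_i)\ge\psi(\boldsymbol\gamma+\tau\boldsymbol 1_i)\ge\Phi(\boldsymbol h^*)-\tau H_i(h_i^*)-A\tau^2.$$

Suppose $\Lambda_i^*>0$, and put $y=\min\{|h_i-h_i^*|,1\}$. The derivative $H_i'$ is continuous, nonnegative, and positive at $h_i^*$. So $|H_i(h_i)-H_i(h_i^*)|\ge by$ for some $b>0$. Choose $\tau$ with the sign of $h_i-h_i^*$ and with $|\tau|=b'y$, where $b'=\min\{\tau_0,b/(2A)\}$. This gives $\Phi(\boldsymbol h)-\Phi(\boldsymbol h^*)\ge bb'y^2/2$. Averaging over these nodes proves (7).

Under (7), all minimizers agree at the nodes with $\Lambda_i^*>0$. At the other nodes, almost every invariant curve is zero. So the invariant point is unique. ∎

### A pathwise inequality for the network

Fix any $\boldsymbol\gamma$ and a minimizer $\boldsymbol h^*$. Let $a_v$ be the arrival time of EV $v$, and define

$$\xi_i(k,t)=\sum_{v\text{ parked at }i}\dot x^k_{\theta_v}(t-a_v)-g_i(k),\qquad\Xi(t)=\sum_i\int_{h_i^*}^{h_i(t)}\xi_i(k,t)\,dk,$$

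$$\Delta(t)=\Phi(\boldsymbol h(t))-\Phi(\boldsymbol h^*)\ge0,\qquad S(t)=\sigma(\boldsymbol h^*)-\boldsymbol h^*\cdot\boldsymbol\Lambda(t)\ge0.$$

The initial EVs are left out of the sum. Note that $\xi_i$ depends only on the parking process. By (4),

$$\sum_i\int_{h_i^*}^{h_i(t)}\big(g_i(k)-\Lambda_i(t)\big)\,dk=-\Delta(t)-S(t).\tag{14}$$

Sum Lemma 3 over the EVs admitted in $(0,T]$. Use (12) for those that have left, and $V_\theta\ge0$ for the others. The initial EVs leave in finite time, so they contribute a term that is bounded in $T$. With (14) we obtain

$$\sum_{v\in\mathcal D_T}d_{\theta_v}(e_v)+\int_0^T(S+\Delta)\,dt\le\int_0^T\Xi\,dt+O(1).\tag{15}$$

Put

$$\mathcal L=\limsup_{T\to\infty}\frac1T\Big[\sum_{v\in\mathcal D_T}d_{\theta_v}(e_v)+\int_0^TS\,dt\Big].$$

Since parking times have finite means, $\max_{a_v\le T}D_v=o(T)$ almost surely. So the boundedly many EVs parked at time $0$ or $T$ receive $o(T)$ energy. By (12), every feasible schedule therefore satisfies

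$$\sum_{\mathcal D_T}U_{\theta_v}(e_v)=\Big[T\sigma(\boldsymbol h^*)-\sum_{\mathcal D_T}\int_0^{h^*_{i(v)}}e_{\theta_v}(k)\,dk\Big]-\Big[\sum_{\mathcal D_T}d_{\theta_v}(e_v)+\int_0^TS\,dt\Big]+o(T),\tag{16}$$

where $i(v)$ is the node of $v$. The error term is uniform over schedules. The first bracket does not depend on the schedule, and the second is nonnegative for every schedule. Hence

$$\max\{\mathrm{Err},\mathrm{Reg}\}\le\mathcal L.\tag{17}$$

### Proof of Theorem 2

*Step 1: the prices can be taken nondecreasing along chains.* Given a price vector $\boldsymbol h$ for the current state, let $\hat h_i$ be the maximum of $h_l$ over $l=i$ and the ancestors $l\ne0$ of $i$ with $M_l=\infty$. For any $\boldsymbol\Lambda'\in\mathcal C$, move the load of each node to a node that attains this maximum. By Lemma 1 the result lies in $\mathcal C$, so $\sigma(\hat{\boldsymbol h})\le\sigma(\boldsymbol h)$. Thus

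$$\sigma(\boldsymbol h)=\boldsymbol h\cdot\boldsymbol\Lambda\le\hat{\boldsymbol h}\cdot\boldsymbol\Lambda\le\sigma(\hat{\boldsymbol h})\le\sigma(\boldsymbol h).$$

It follows that $\hat{\boldsymbol h}$ satisfies (4), and that $\hat h_i=h_i$ whenever $\Lambda_i>0$. If $\Lambda_i=0$, the zero rates at $i$ remain best responses to the higher price. So we may replace $\boldsymbol h(t)$ by $\hat{\boldsymbol h}(t)$. This vector has the same norm and is nondecreasing away from the feeder along every chain.

*Step 2: the fluctuations.* By (13), in stationarity $\xi_i(k)+g_i(k)$ is a sum of $N_i$ independent copies of a variable $Y\in[0,\bar p(k)]$ with $\mathbb EY=\mathbb E_ie_\theta(k)/\mathbb E_iD$. For the Erlang rates, $\mathbb EN_i=\gamma_i\mathbb E_iD$. Hence $\mathbb E\xi_i(k)=0$, and Lemma 4 gives

$$\mathbb E\xi_i(k)^2=\mathbb EN_i\operatorname{Var}Y+(\mathbb EY)^2\operatorname{Var}N_i\le\bar p(k)^2\,\mathbb EN_i.$$

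Partition the nodes into $L$ chains. For a chain $\mathcal S$, let $\mathcal S_r$ consist of its $r$ nodes farthest from the feeder, $0\le r\le|\mathcal S|$. By Step 1, the set $\{i\in\mathcal S:h_i(t)>k\}$ is one of the $\mathcal S_r$. Therefore

$$\Xi(t)\le\int_0^{\bar k}\sum_{\mathcal S}\max_r\sum_{i\in\mathcal S_r}\xi_i(k,t)\,dk-\sum_i\int_0^{h_i^*}\xi_i(k,t)\,dk.$$

The right side is a bounded function of the parking process, and its last term has mean zero. For fixed $k$, the variables $\xi_i(k)$ are independent and centred. Doob's $L^2$ inequality and the Cauchy–Schwarz inequality give

$$\mathbb E\sum_{\mathcal S}\max_r\sum_{i\in\mathcal S_r}\xi_i(k)\le2\bar p(k)\sum_{\mathcal S}\Big(\sum_{i\in\mathcal S}\mathbb EN_i\Big)^{1/2}\le2\bar p(k)\sqrt{Lq}.$$

So (15) gives $\mathcal L\le\varepsilon$, and (17) gives (8).

The EVs admitted at node $i$ have independent marks with law $\mathbb P_i$, and their long-run rate is $\gamma_i$. So the first bracket in (16), divided by $T$, converges to $\Phi(\boldsymbol h^*)$. This is the value of (6), and the remaining claims follow. ∎

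### Proof of Theorem 3

In the $n$th system we apply (15)–(17) with $ng_i$, $n\sigma$ and $n\Phi$ in place of $g_i$, $\sigma$ and $\Phi$. By (5), we can choose $\bar k\ge\|\boldsymbol h^*\|$ independently of $n$. With $Y$ as in the preceding proof,

$$\xi_i(k)=\sum_{l=1}^{N_i}(Y_l-\mathbb EY)+(N_i-n\bar\gamma_i\mathbb E_iD)\,\mathbb EY.$$

The number $n\bar\gamma_i\mathbb E_iD$ is within $1$ of $\min\{n\rho_i,\lceil nK_i\rceil\}$, and $0\le Y\le c$. Lemma 4 therefore gives, uniformly in $k$,

$$\mathbb E\xi_i(k)^2\le Cn\,g_i(k),\qquad\mathbb E\xi_i(k)^4\le Cn^2.\tag{18}$$

Part (i) follows, because $\Xi\le\sum_i\int_0^{\bar k}|\xi_i(k,t)|dk$.

For (ii), put $\omega_i(k)=|k-h_i^*|$ if $\Lambda_i^*>0$, and $\omega_i(k)=g_i(k)$ otherwise. Since $\sigma(\boldsymbol h)\ge\boldsymbol h\cdot\boldsymbol\Lambda^*$,

$$\Phi(\boldsymbol h)-\Phi(\boldsymbol h^*)\ge\sum_i\int_{h_i^*}^{h_i}(\Lambda_i^*-g_i(k))\,dk,$$

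and each term on the right is nonnegative. Averaging this bound with (7) gives $\kappa'>0$ such that

$$\Phi(\boldsymbol h)-\Phi(\boldsymbol h^*)\ge2\kappa'\sum_i\Big|\int_{h_i^*}^{h_i}\omega_i(k)\,dk\Big|\quad\text{on }[0,\bar k]^I.$$

Hence

$$\Xi(t)-\tfrac12\Delta(t)\le\sum_i\int_0^{\bar k}\big(|\xi_i(k,t)|-n\kappa'\omega_i(k)\big)^+dk.$$

We bound the stationary mean of the integrand using (18) and $(|\xi|-y)^+\le|\xi|^r/y^{r-1}$ for $r=1,2,4$.

- If $\Lambda_i^*=0$, the case $r=2$ bounds the mean by a constant where $g_i(k)>0$. Where $g_i(k)=0$, the mean is zero.
- If $\Lambda_i^*>0$, the cases $r=1$ and $r=4$ give the bound $C\min\{\sqrt n,\ n^{-1}|k-h_i^*|^{-3}\}$. Splitting at $|k-h_i^*|=n^{-1/2}$ shows that its integral is bounded in $n$.

By (15), both $\mathcal L$ and $\limsup T^{-1}\int_0^T\Delta\,dt$ are bounded in $n$. This proves (ii).

For (iii), fix $i$ and $j$. Let $p(t)$ be the best response to $h_i(t)$, and write $p^*=p^*_{ij}$. For a static rule $p^*>0$, so $\Lambda_i^*>0$. Since $u_{ij}''(p^*)<0$, we have $|p(t)-p^*|\le C|h_i(t)-h_i^*|$. By (7) and the bound on $\Delta$, the long-run average of $|p(t)-p^*|$ is at most $C/\sqrt n$.

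Consider a type-$j$ EV admitted at node $i$ at time $a\le T$. Let $\tau$ be the time it spends uncharged before $T$, and let $\tau^*$ be the corresponding time at the constant rate $p^*$. If $\tau<\tau^*$, then $\int_a^{a+\tau}p=B\ge p^*\tau^*$. If $\tau>\tau^*$, then $\int_a^{a+\tau}p\le B=p^*\tau^*$. In both cases,

$$p^*|\tau-\tau^*|\le\int_a^{a+\tau}|p(t)-p^*|\,dt.$$

Let $Z^*(t)$ count the parked type-$j$ EVs at node $i$ that would be uncharged at rate $p^*$. Summing over EVs gives

$$\int_0^T|Z_{ij}-Z^*|\,dt\le\frac{\lceil nK_i\rceil}{p^*}\int_0^T|p(t)-p^*|\,dt+O(1).$$

Finally, $Z^*$ is a function of the parking process. The computation behind (18), with $Y$ an indicator, gives $\mathbb E(Z^*-nz^*_{ij})^2\le Cn$. This proves (iii). ∎

### Proof of Theorem 4

*Step 1: the admission rates.* We show that $\gamma_i(t+\cdot)\to\bar\gamma_i$ weak-star in $L^\infty(\mathbb R)$, where $\gamma_i$ is extended by zero to negative times. Drop the index $i$, and let $\tilde\gamma$ be a subsequential limit. The corresponding shifts of $q$ converge locally uniformly to

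$$\tilde q(t)=\int_0^\infty\tilde\gamma(t-s)\mathbb P(D>s)\,ds\le\min\{\rho,K\}.$$

So $\tilde\gamma=\lambda$ almost everywhere on $\{\tilde q<K\}$. This settles the case $\rho<K$.

Let $\rho\ge K$. Almost everywhere, $\tilde q'(t)=\tilde\gamma(t)-\mathbb E\tilde\gamma(t-D)$. This derivative is nonnegative on $\{\tilde q<K\}$ and vanishes almost everywhere on $\{\tilde q=K\}$. So $\tilde q$ is nondecreasing. If $\tilde q(t)<K$, then $\tilde\gamma=\lambda$ before $t$, which gives the contradiction $\tilde q(t)=\rho$. Hence $\tilde q\equiv K$.

If $\rho=K$, this forces $\tilde\gamma=\lambda$. If $\rho>K$, we use $\tilde\gamma=\mathbb E\tilde\gamma(\cdot-D)$. For nonlattice $D$, every bounded continuous solution of this equation is constant, by the Choquet–Deny theorem [20, Section XI.9]. Applied to mollifications of $\tilde\gamma$, this shows that $\tilde\gamma=K/\mathbb ED$.

*Step 2: a Lyapunov inequality.* The argument for (5) bounds the fluid prices by some $\bar k\ge\|\boldsymbol h^*\|$. Define

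$$\mathcal V(t)=\sum_i\int_0^t\gamma_i(t-s)\,\mathbb E_i\big[V_\theta(s,x_{t-s,\theta}(s));\,D>s\big]\,ds.$$

By (11) and the monotonicity of $x^k_\theta$ in $k$,

$$V_\theta(s,x_{a,\theta}(s))\le\bar k\,|x_{a,\theta}(s)-x^*_\theta(s)|\le\bar k\min\{B,cD\}.\tag{19}$$

So $\mathcal V$ is bounded, by the moment assumption. Integrating Lemma 3 over the fluid and using (14), we obtain, for $t_1\le t_2$,

$$\mathcal V(t_2)+\int_{t_1}^{t_2}\Delta\,dt\le\mathcal V(t_1)+\int_{t_1}^{t_2}\zeta\,dt,\tag{20}$$

where

$$\zeta(t)=\sum_i\Big(\bar k\Lambda_i^0(t)+\int_0^{\bar k}\Big|\int_0^t\gamma_i(t-s)\mathbb E_i\dot x_\theta^k(s)\,ds-g_i(k)\Big|\,dk\Big).$$

Since $\mathbb E_i\dot x^k_\theta(s)\le c\,\mathbb P_i(D>s)$, Step 1 and bounded convergence give $\zeta(t)\to0$.

*Step 3: windows on which $\Delta$ is small.* Suppose that $t_r\to\infty$ and

$$\int_{t_r-A}^{t_r+A}\Delta\,dt\to0\quad\text{for every }A>0.\tag{21}$$

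Let $[k_i^-,k_i^+]$ be the projection of the set of minimizers of $\Phi$ on the $i$th axis. By uniqueness, $x_\theta^{k_i^-}=x_\theta^{k_i^+}=x^*_\theta$ for almost every $\theta$. When $h_i$ lies outside a neighbourhood of this interval, $\Delta$ is bounded away from zero. So $h_i(t_r+\cdot)$ approaches the interval in measure on bounded sets.

Apply the first bound in (11) with $k>k_i^+$, and the second with $k<k_i^-$. If $k_i^-=0$, use $x\le x^0_\theta$ in place of the second. Let $r\to\infty$, and then let $k$ tend to the endpoints. For each fixed $s$ and almost every $\theta$, this gives $x_{t_r-s,\theta}\to x_\theta^*$ uniformly. By (19) and dominated convergence, $\mathcal V(t_r)\to0$.

*Step 4: conclusion.* Let $T_r\to\infty$. Choose integers $A_r\to\infty$ so slowly that $2A_r^2\le T_r/2$ and the integral of $\zeta$ over $[T_r-2A_r^2,T_r]$ tends to zero. Split this interval into $A_r$ blocks of length $2A_r$. By (20), the integral of $\Delta$ over one of the blocks is $O(1/A_r)$. The midpoints $t_r$ of these blocks satisfy (21), so

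$$\mathcal V(T_r)\le\mathcal V(t_r)+o(1)\to0.$$

Thus $\mathcal V(t)\to0$. By (20), every sequence tending to infinity now satisfies (21), and Step 3 proves the first claim.

For a static rule, let $p_{ij}(t)$ be the best response to $h_i(t)$. Then

$$z_{ij}(t)=o(1)+\int_0^t\gamma_i(t-s)\,\mathbb P_i\Big(\text{type }j,\ D>s,\ B>\int_{t-s}^tp_{ij}(r)\,dr\Big)ds.$$

We may assume that type $j$ has positive probability at node $i$. The best response is continuous in the price and equals $p^*_{ij}$ on $[k_i^-,k_i^+]$. So the inner integral tends to $p_{ij}^*s$. The probability therefore converges for all but countably many $s$, and it is dominated by $\mathbb P_i(D>s)$. Together with Step 1, this gives $z_{ij}(t)\to z_{ij}^*$. ∎
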